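# Kolmogorov–Smirnov Limits of Functional Linear Regression of CDFs

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional linear regression of cumulative distribution functions (CDFs), each response follows an unknown mixture of $d$ known context-dependent distributions. Zhang, Makur and Azizzadenesheli bound the Kolmogorov–Smirnov (KS) error in this model through the error in the weights, which costs a factor $\sqrt d$. We determine how much of this cost is necessary at a given context. For iid contexts and least-squares leverage at most $\varepsilon$, the worst-case minimax KS risk is of order $\varepsilon\sqrt{\min\{d,\log(1/\varepsilon)\}}$, so it is bounded independently of the dimension. If one only knows that each value of the CDF can be estimated to accuracy $\varepsilon$, no such bound exists. For large $d$ the exact order is then $\varepsilon\sqrt{\log(1/\varepsilon)+\log\log d}$ under independent contexts and $\sqrt{\varepsilon\log d}$ under adversarial contexts, both capped at a constant. We also show that the projected ridge estimator does lose the factor $\sqrt d$. Finally, we construct an infinite dimensional model in which every value of every contextual CDF is estimable with error $2/\sqrt n$, while the minimax KS risk equals $1/2$ for all $n$.

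## 1 Introduction

A KS guarantee is what allows one estimated CDF to serve many risk assessments at once. For a single random variable this guarantee is free. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Dvoretzky et al., 1956; Massart, 1990), the whole CDF is estimable at the same rate as one of its values.

Zhang et al. (2024) introduced a contextual version of the problem, in which $F(x,t)=\theta_*^\top\Phi(x,t)$ for a known vector $\Phi$ of $d$ contextual CDFs. They prove self-normalized bounds of order $\sqrt{d\log n}$ for ridge regression, derive a KS bound by the Cauchy–Schwarz inequality, and note that it may not be sharp. At a context of leverage $\varepsilon$, least squares estimates each value $F(x,t)$ to accuracy $\varepsilon$, whereas their argument gives $\varepsilon\sqrt{d\log n}$ for the whole CDF. We ask how far this can be improved, and whether a contextual DKW inequality holds.

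**Contributions.** The table gives the largest possible minimax KS risk at a context when $d\ge1/\varepsilon$. Each entry, capped at one, is sharp up to absolute constants.

| Hypothesis at the context | Design | Worst-case KS risk |
|---|---|---|
| leverage $\le\varepsilon$ | iid | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| pointwise risk $\le\varepsilon$ | independent | $\varepsilon\sqrt{\log(1/\varepsilon)+\log\log d}$ |
| pointwise risk $\le\varepsilon$ | adversarial | $\sqrt{\varepsilon\log d}$ |

The $\log\log d$ term is necessary even when the test context is drawn from the training distribution. In infinite dimension it becomes a complete failure of uniform consistency. For fixed designs we give an explicit post-processing of least squares, and an example where it beats the projected ridge estimator by a factor of order $\sqrt{d/\log d}$. All bounds concern one context at a time, and hence also averages over contexts. We do not study the supremum of the error over all contexts.

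**Related works.** Hu et al. (2025) extend CDF regression in infinite dimension under an $\mathcal L^2$ loss. A single value $F(x,t)$ is a linear functional in a convex model, so two-point bounds determine its minimax risk (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). Our Lemma 11 adapts the duality argument of the last two works. That theory and a union bound over $d/\varepsilon$ thresholds give KS risk $O(\varepsilon\sqrt{\log(d/\varepsilon)})$, the best general bound we know to follow from earlier results.

The closest technical precedent is lossy population recovery, where one estimates the probabilities of $L$-bit strings from samples with erasures. Dvir et al. (2012) found an unbiased estimator with alternating signs for one string, and a recursion over prefixes that handles all strings. Polyanskiy et al. (2017) show that this recursion costs a factor $\log(L/\varepsilon)$ in sample size. Our Theorem 7 uses their erasure channel and extends the estimator from equality to lexicographic comparison. Our Lemma 1 is a counterpart of the recursion for arbitrary families of CDFs.

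Binary search also underlies sortedness testing (Ergün et al., 2000), CDF estimation from threshold queries (Meister & Nietert, 2021), and confidence bands for running averages of conditional CDFs (Hultberg et al., 2026). Our dimension-free bound borrows two further devices: the Hilbert matrix argument for triangular matrices (Kwapień & Pełczyński, 1970), and the chain rule applied to a quantized parameter (Dong & Van Roy, 2018).

**Outline.** Section 2 defines the risks. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 treats the infinite dimensional model, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\Delta^{d-1}$ for the probability simplex, $\|u\|_A=\sqrt{u^\top Au}$, $\mathrm{KS}(F,G)=\sup_t|F(t)-G(t)|$ and $\mathrm I_y(t)=1\{y\le t\}$. The vectors $\mathbf 1$, $\mathbf 1_S$ and $e_i$ are the indicators of all coordinates, of a set $S$, and of $i$. Positive absolute constants are denoted by $c$ and $C$. Throughout, $0<\varepsilon\le1/2$, and rates are stated for $d\ge8$.

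**Problem setup.** A basis is a measurable map $\Phi=(\phi_1,\dots,\phi_d)^\top$ such that each $\phi_i(x,\cdot)$ is a CDF. For $\theta\in\Delta^{d-1}$ let $F_\theta=\theta^\top\Phi$. In round $j\in[n]$ a context $x^{(j)}$ is chosen and $y^{(j)}$ is drawn from $F_\theta(x^{(j)},\cdot)$. We use the two schemes of Zhang et al. (2024).

- **Scheme I (Adversarial).** Each context is a possibly randomized function of the past data.
- **Scheme II (Random).** The contexts are independent. This includes fixed designs and iid designs.

A *model* consists of a basis, a sample size and a rule for the contexts, all known to the learner. Its pointwise and KS minimax risks at $x$ are

$$r(x)=\sup_t\inf_{\hat f}\sup_\theta\mathbb E_\theta|\hat f-F_\theta(x,t)|,\qquad R(x)=\inf_{\hat F}\sup_\theta\mathbb E_\theta\,\mathrm{KS}(\hat F,F_\theta(x,\cdot)).$$

Estimators may be randomized, and $\hat F$ need not be a CDF. Replacing $\hat F$ by a nearest $F_\theta(x,\cdot)$ at most doubles its error.

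Fix a probability measure $\mathfrak m$ on $\mathbb R$. Put $\Phi_j=\Phi(x^{(j)},\cdot)$, $U_n=\sum_j\int\Phi_j\Phi_j^\top d\mathfrak m$ and, under Scheme II, $\Sigma_n=\mathbb EU_n$. When $\Sigma_n$ is invertible, the *leverage* of $x$ is

$$\kappa(x)=\sup_t\|\Phi(x,t)\|_{\Sigma_n^{-1}}.$$

With $\alpha=\Sigma_n^{-1}\Phi(x,t)$, the statistic $\sum_j\int\mathrm I_{y^{(j)}}\alpha^\top\Phi_j\,d\mathfrak m$ is unbiased for $F_\theta(x,t)$ and has variance at most $\alpha^\top\Sigma_n\alpha$. Therefore

$$r(x)\le\kappa(x).\tag{1}$$

Let $\Gamma_{\rm I}(d,\varepsilon)$ and $\Gamma_{\rm II}(d,\varepsilon)$ be the suprema of $R(x)$ over all models of the respective scheme with at most $d$ basis functions, and all contexts with $r(x)\le\varepsilon$. Let $\Gamma_{\rm lev}(d,\varepsilon)$ be the same supremum for iid designs, under the condition that $\kappa(x)\le\varepsilon$ for some $\mathfrak m$. By (1), $\Gamma_{\rm lev}\le\Gamma_{\rm II}\le\Gamma_{\rm I}$. A contextual DKW inequality would make these quantities $O(\varepsilon)$.

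## 3 Upper bounds on KS error

### 3.1 Clipped estimator

We first describe how to turn estimates at single thresholds into an estimate of a CDF. Let $G_1,\dots,G_D$ be CDFs with average $\bar G$, and let $\eta\in(0,1)$. Take the power of two $N\in[D/\eta,2D/\eta)$ and set

$$t_0=-\infty,\qquad t_k=\min\{t:\bar G(t)\ge k/N\}\quad(0<k<N),\qquad t_N=\infty.$$

Given numbers $g_1,\dots,g_{N-1}$, put $\tilde g_0=0$ and $\tilde g_N=1$. Visit the dyadic intervals $[a,b]\subseteq[0,N]$ with $b-a\ge2$, from longest to shortest, and set

$$\tilde g_{(a+b)/2}=\operatorname{median}\big(\tilde g_a,\ g_{(a+b)/2},\ \tilde g_b\big).$$

The output $\mathrm{Clip}(g)$ is the nondecreasing function equal to $\tilde g_k$ on $[t_k,t_{k+1})$. It reads about $D/\eta$ numbers, but only a few of them need to be accurate.

**Lemma 1.** *For each $G$ in the convex hull of $G_1,\dots,G_D$ there is a set $T_G$ of at most $\eta^{-1}\log_2(8D)$ indices such that, for every $g$,*

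$$\mathrm{KS}(\mathrm{Clip}(g),G)\le\eta+\max_{k\in T_G}|g_k-G(t_k)|.$$

The learner does not need to know $T_G$. The proof is in Appendix A.1.

### 3.2 Bounds in various settings

Apply the construction to $G_i=\phi_i(x,\cdot)$. Let $\hat\theta_\lambda=(U_n+\lambda I)^{-1}\sum_j\int\mathrm I_{y^{(j)}}\Phi_j\,d\mathfrak m$ be the ridge estimator of Zhang et al. (2024).

**Proposition 2 (Explicit bound in fixed design setting).** *Consider a fixed design with $\kappa(x)\le\varepsilon$. Take $\eta=\varepsilon$ and $g_k=\hat\theta_0^\top\Phi(x,t_k)$. Then, for all $\theta$,*

$$\mathbb E_\theta\,\mathrm{KS}(\mathrm{Clip}(g),F_\theta(x,\cdot))\le\varepsilon+\varepsilon\sqrt{\tfrac12\log\big(2\varepsilon^{-1}\log_2(8d)\big)}.$$

The next two results assume nothing about the Gram matrix.

**Theorem 3 (Upper bound in adversarial setting).**

$$\Gamma_{\rm I}(d,\varepsilon)\le2\min\Big\{1,\ d\varepsilon,\ \sqrt{\varepsilon\log_2(8d)}\Big\}.$$

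**Theorem 4 (Upper bound in random setting).**

$$\Gamma_{\rm II}(d,\varepsilon)\le C\min\Big\{1,\ \varepsilon\sqrt d,\ \varepsilon\sqrt{\log(1/\varepsilon)+\log\log d}\Big\}.$$

These are proved in Appendices A.2 and A.3. The schemes differ because, under independence, a small expected error can always be upgraded to an exponential tail bound.

### 3.3 Dimension-free upper bound

**Theorem 5 (Upper bound under bounded leverage).**

$$\Gamma_{\rm lev}(d,\varepsilon)\le C\varepsilon\sqrt{\min\{d,\log(1/\varepsilon)\}}.$$

No burn-in time or eigenvalue bound is required. The proof, in Appendix A.4, is Bayesian and does not give an efficient estimator. Its main step shows that the KS entropy of a $\Sigma_n$-ball grows at most *linearly* in the radius. The information supplied by the data grows *quadratically* in the radius. So each batch of data reduces the posterior KS entropy to roughly its square root. After half of the sample this entropy is $O(\varepsilon^{-4})$, whatever its initial value, and Lemma 1 can be applied to the remaining candidates.

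## 4 Minimax lower bounds

We first show that Theorem 5 is sharp.

**Theorem 6 (Lower bound under bounded leverage).**

$$\Gamma_{\rm lev}(d,\varepsilon)\ge c\,\varepsilon\sqrt{\min\{d,\log(1/\varepsilon)\}}.$$

Without a bound on the leverage, the dimension cannot be removed.

**Theorem 7 (Lower bound in random setting).** *There is a model with at most $d$ basis functions and iid contexts from a law $P_X$ such that $r(x)\le\varepsilon$ for every $x$, and*

$$\mathbb E_{x\sim P_X}R(x)\ge c\min\big\{1,\varepsilon\sqrt{\log\log d}\big\}.$$

*Together with Theorem 6, this shows that Theorem 4 is sharp up to an absolute constant for all $d$ and $\varepsilon$.*

The proofs are in Appendices B.1 and B.2. In Theorem 7 the basis is indexed by $L$-bit numbers, and a context masks each bit with probability $1/3$. A comparison with a given threshold is decided by a single bit, so it is easy to estimate. Locating an atom requires all $L$ bits, and it takes about $\log L$ samples to see each of them once.

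**Theorem 8 (Lower bound in adversarial setting).**

$$\Gamma_{\rm I}(d,\varepsilon)\ge c\min\Big\{1,\sqrt{\varepsilon\log(1+d^2\varepsilon)}\Big\}.$$

The proof is in Appendix B.3. The bound matches Theorem 3 when $d\le\varepsilon^{-1/2}$, where the rate is $d\varepsilon$. It also matches when $d\ge\varepsilon^{-a}$ for any fixed $a>1/2$, where the rate is $\min\{1,\sqrt{\varepsilon\log d}\}$. Between these ranges a gap of at most $C\sqrt{\log d}$ remains.

Lastly, the factor $\sqrt d$ in Zhang et al. (2024) comes from their estimator and not only from its analysis. They use $\tilde\theta_\lambda^\top\Phi(x,\cdot)$, where $\tilde\theta_\lambda$ is the projection of $\hat\theta_\lambda$ onto the simplex.

**Proposition 9 (Lower bound for projected ridge regression).** *For every sufficiently large even $d$ there are a fixed design with $n=d^4$, a context $x_*$ with $\kappa(x_*)\le3/d$, and a parameter $\theta$ such that, for every $\lambda\ge0$,*

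$$\mathbb E_\theta\,\mathrm{KS}\big(\tilde\theta_\lambda^\top\Phi(x_*,\cdot),F_\theta(x_*,\cdot)\big)\ge c/\sqrt d.$$

*The projection may be taken in the Euclidean norm or in the norm of $U_n+\lambda I$.*

On this example Proposition 2 gives error $O(\sqrt{\log d}/d)$. The proof is in Appendix B.4.

## 5 Infinite dimensional model

In the infinite dimensional model of Zhang et al. (2024), $F_\theta(x,t)=\int\theta(\omega)\Phi(x,\omega,t)\,\mathfrak n(d\omega)$ for a density $\theta$ on a measure space $(\Omega,\mathfrak n)$. We define $r$ and $R$ as before, with $\theta$ ranging over all bounded probability densities. No common bound on their norms is imposed.

For a finite or infinite binary string $a$, let $\langle a\rangle=\sum_\ell2a_\ell3^{-\ell}$. On strings of a given length this map is strictly increasing for the lexicographic order. Let $\wedge$ denote the bitwise product.

**Theorem 10 (Failure of uniform consistency).** *Let $\Omega$ and the context space be $\{0,1\}^{\mathbb N}$, let $\mathfrak n$ be uniform, and let*

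$$\Phi(x,\omega,t)=1\{\langle\omega\wedge x\rangle\le t\}.$$

*Let all bits of all contexts be independent and equal to one with probability $2/3$. Then, for every $n$,*

$$r(x)\le2/\sqrt n\quad\text{for every }x,\qquad R(x)=1/2\quad\text{for almost every }x.$$

The constant function $1/2$ has KS error $1/2$. Thus the data give a parametric rate at every context and threshold, yet they do not reduce the minimax KS risk at all. The proof is in Appendix C.

## 6 Conclusion

The cost of uniformity over thresholds in CDF regression depends on how the pointwise guarantee arises. It is dimension-free under bounded leverage and iid contexts. Under general independent designs it involves an unavoidable $\log\log d$, and under adversarial designs it is polynomial in $1/\varepsilon$. It remains open whether Theorem 5 holds for fixed designs, and whether an efficient estimator attains it. The adversarial rate for $d$ just above $\varepsilon^{-1/2}$ is also open.

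## A Proofs of upper bounds

Fix the context $x$ and write $G_\theta=F_\theta(x,\cdot)$. The bound $R(x)\le1/2$ always holds. We treat the infimum in $r(x)$ as attained; otherwise, add a slack to $\varepsilon$ and let it tend to zero.

### A.1 Proof of Lemma 1

Set $G(t_0)=0$ and $G(t_N)=1$. Call a dyadic interval $[a,b]$ *heavy* if $b-a\ge2$ and $G(t_b)-G(t_a)>\eta$. The root $[0,N]$ is heavy, and so is every ancestor of a heavy interval. Let $T_G$ be the set of midpoints of heavy intervals.

Level $j\in\{0,\dots,\log_2N-1\}$ contains at most $\min\{2^j,1/\eta\}$ heavy intervals. The levels with $2^j\le1/\eta$ contribute at most $2/\eta$ in total. There are at most $\log_2(N\eta)\le\log_2(2D)$ other levels. Hence $|T_G|\le\eta^{-1}\log_2(8D)$.

Let $E=\max_{k\in T_G}|g_k-G(t_k)|$. The median is $1$-Lipschitz in the maximum norm, and $G(t_k)$ is the median of $G(t_a),G(t_k),G(t_b)$ when $a<k<b$. By induction from the root, $|\tilde g_k-G(t_k)|\le E$ at the endpoints and the midpoint of every heavy interval.

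Now let $t\in[t_k,t_{k+1})$, and let $[a,b]$ be the longest non-heavy dyadic interval containing $[k,k+1]$. Its parent is heavy, so the errors at $a$ and $b$ are at most $E$. There are two cases.

- If $G(t_b)-G(t_a)\le\eta$, we use $\tilde g_a\le\tilde g_k\le\tilde g_b$ and $G(t_a)\le G(t)\le G(t_b)$.
- Otherwise $[a,b]=[k,k+1]$, and $0\le G(t)-G(t_k)\le D(\bar G(t)-\bar G(t_k))\le D/N\le\eta$.

In both cases $|\tilde g_k-G(t)|\le\eta+E$. ∎

### A.2 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* With $\alpha=U_n^{-1}\Phi(x,t_k)$,

$$g_k-G_\theta(t_k)=\sum_j\int(\mathrm I_{y^{(j)}}-\theta^\top\Phi_j)\,\alpha^\top\Phi_j\,d\mathfrak m.$$

The summands are independent and centered. The $j$th lies in an interval of length $\int|\alpha^\top\Phi_j|\,d\mathfrak m$, and the squares of these lengths sum to at most $\alpha^\top U_n\alpha\le\varepsilon^2$. By Hoeffding's lemma the sum is sub-Gaussian with variance proxy $\varepsilon^2/4$. The expected maximum modulus of $K$ such variables is at most $\varepsilon\sqrt{\log(2K)/2}$. Apply Lemma 1. ∎

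*Proof of Theorem 3.* Let $\hat f_t$ have risk at most $\varepsilon$ at threshold $t$, and take $g_k=\hat f_{t_k}$. Bounding the maximum in Lemma 1 by a sum gives $R(x)\le\eta+\varepsilon\eta^{-1}\log_2(8d)$. Choose $\eta=\sqrt{\varepsilon\log_2(8d)}$. If this is at least one, the claimed bound is trivial.

For the bound $2d\varepsilon$, choose a basis $\Phi(x,s_1),\dots,\Phi(x,s_k)$ of the span of $\{\Phi(x,t)\}_t$ whose absolute determinant is at least half of the supremum over such bases. By Cramer's rule, $\Phi(x,t)=\sum_ic_i(t)\Phi(x,s_i)$ with $|c_i(t)|\le2$. The estimator $\sum_ic_i(t)\hat f_{s_i}$ has KS risk at most $2k\varepsilon\le2d\varepsilon$. ∎

### A.3 Proof of Theorem 4

**Lemma 11.** *Under Scheme II suppose that $r(x)\le\delta$, where $\delta>0$, and let $K\ge2$. There are estimators $(\hat f_t)_{t\in\mathbb R}$ such that, for every $\theta$ and every set $T$ of at most $K$ thresholds,*

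$$\mathbb E_\theta\max_{t\in T}|\hat f_t-G_\theta(t)|\le14\,\delta\sqrt{\log(2K)}.$$

*Proof.* Fix $t$ and put $f(\theta)=G_\theta(t)$. Let $p_{j,\theta}$ be the density of $Z_j=(x^{(j)},y^{(j)})$ with respect to the sum of its laws at the vertices of the simplex. It is linear in $\theta$. With the convention $0/0=0$, define

$$\chi(\theta,\theta')=\sum_j\int\frac{(p_{j,\theta}-p_{j,\theta'})^2}{p_{j,\theta}+p_{j,\theta'}}.$$

*Step 1: a two-point bound.* Let $s=\min\{1,(4\chi(\theta,\theta'))^{-1/2}\}$ and $\theta_\pm=\frac12(\theta+\theta')\pm\frac s2(\theta-\theta')$. Then $\chi(\theta_+,\theta_-)=s^2\chi(\theta,\theta')\le1/4$.

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most $\int(p-q)^2/(p+q)$. It is subadditive over products and dominates the squared total variation distance. So the laws of the data under $\theta_+$ and $\theta_-$ are within total variation $1/2$. The two-point inequality gives $2\delta\ge\frac12|f(\theta_+)-f(\theta_-)|$, and hence

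$$|f(\theta)-f(\theta')|\le4\delta/s\le4\delta+8\delta\sqrt{\chi(\theta,\theta')}.\tag{2}$$

*Step 2: duality.* Fix $\beta>0$. For measurable functions $h=(h_j)_{j\le n}$ with $|h_j|\le1/(2\beta)$, put

$$b(\theta)=\sum_j\mathbb E_\theta h_j(Z_j)-f(\theta),\qquad v(\theta)=\sum_j\mathbb E_\theta h_j(Z_j)^2,$$

$$\Psi(\theta,\theta';h)=[-b(\theta)+\beta v(\theta)]+[b(\theta')+\beta v(\theta')].$$

For a given pair $(\theta,\theta')$, choose $h_j=(p_{j,\theta}-p_{j,\theta'})/(2\beta(p_{j,\theta}+p_{j,\theta'}))$. Then (2) gives

$$\Psi=f(\theta)-f(\theta')-\frac{\chi(\theta,\theta')}{4\beta}\le4\delta+64\beta\delta^2.$$

The function $\Psi$ is affine in $(\theta,\theta')$, which ranges over a compact convex set. It is convex and continuous in $h$ for the supremum norm. By the minimax theorem (Sion, 1958) the infimum and supremum may be exchanged. So a single $h$ satisfies $\Psi\le B:=5\delta+64\beta\delta^2$ for all pairs.

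For this $h$ let $A_\pm=\max_\theta(\pm b+\beta v)$, so that $A_++A_-\le B$. With $a=(A_--A_+)/2$ we get $|b(\theta)+a|+\beta v(\theta)\le B/2$ for all $\theta$.

*Step 3: exponential moments.* Set $\hat f_t=a+\sum_jh_j(Z_j)$. Independence and the inequality $e^z\le1+z+z^2$ for $|z|\le1/2$ give

$$\mathbb E_\theta e^{\pm\beta(\hat f_t-f(\theta))}\le e^{\pm\beta(b(\theta)+a)+\beta^2v(\theta)}\le e^{\beta B/2}.$$

By Jensen's inequality the expected maximum over $T$ is at most $\beta^{-1}\log(2K)+B/2$. Take $\beta=\sqrt{\log(2K)}/(6\delta)$. ∎

*Proof of Theorem 4.* Lemmas 1 and 11, with $\eta=\delta=\varepsilon$ and $K=\varepsilon^{-1}\log_2(8d)$, give $R(x)\le C\varepsilon\sqrt{\log(1/\varepsilon)+\log\log d}$.

For the bound $C\varepsilon\sqrt d$, give the span $V$ of the functions $\phi_i(x,\cdot)$ the supremum norm. Its unit sphere has a $1/4$-net of size at most $9^d$. For each net point choose a threshold where its modulus is at least $3/4$. The resulting set $T$ satisfies $\|u\|_\infty\le2\max_T|u|$ for all $u\in V$. If $\hat\theta$ minimizes $\max_{t\in T}|\hat f_t-G_{\hat\theta}(t)|$ over the simplex, then

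$$\mathrm{KS}(G_{\hat\theta},G_\theta)\le4\max_{t\in T}|\hat f_t-G_\theta(t)|.$$

Apply Lemma 11 with $K=9^d$. ∎

### A.4 Proof of Theorem 5

The bound $C\varepsilon\sqrt d$ follows from (1) and Theorem 4. It remains to prove $R(x)\le C\varepsilon\sqrt{\log(1/\varepsilon)}$ for an iid design with $\kappa(x)\le\varepsilon$.

The *diameter* of a set of parameters will mean the KS diameter of the corresponding CDFs $G_\theta$. For a finitely supported law $\nu$ on the simplex, let $H_\eta(\nu)$ be the least Shannon entropy of a partition of its support into cells of diameter at most $\eta$. On the laws carried by a fixed finite set, $H_\eta$ is a minimum of concave functions, so it is concave.

**Lemma 12 (Linear growth of entropy).** *For $\eta\in(0,1]$ and $\theta_0\in\Delta^{d-1}$,*

$$H_\eta(\nu)\le73\,\eta^{-2}\big(1+\mathbb E_{\theta\sim\nu}\|\theta-\theta_0\|_{\Sigma_n}\big).$$

*Proof.* First consider a finite set $\Theta\subseteq\Delta^{d-1}$ within $\Sigma_n$-distance $s$ of $\theta_0$. Let $q=\lceil2/\eta\rceil\le3/\eta$ and $Q_\theta(u)=\min\{t:G_\theta(t)\ge u\}$. For $1\le i\le q-2$ define the closed intervals

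$$J_{\theta,i}=\big[Q_\theta(i/q),\,Q_\theta((i+1)/q)\big].$$

*Step 1: few of these intervals are disjoint.* Fix $i$. Suppose that $\theta_1,\dots,\theta_M\in\Theta$ have pairwise disjoint intervals, listed from left to right, with right endpoints $z_1<\dots<z_M$. For $a<b$ we have $G_{\theta_a}(z_b)\ge(i+1)/q$ and $G_{\theta_b}(z_a)<i/q$. Therefore

$$\sum_{a\ne b}\frac{G_{\theta_a}(z_b)}{b-a}\ \ge\ \frac1q\sum_{a<b}\frac1{b-a}\ \ge\ \frac{M(\log M-1)}q.\tag{3}$$

Hilbert's inequality (Hardy et al., 1952) states that

$$\Big|\sum_{a\ne b}\frac{u_a^\top v_b}{b-a}\Big|\le\pi\Big(\sum_a\|u_a\|^2\Big)^{1/2}\Big(\sum_b\|v_b\|^2\Big)^{1/2}.$$

This vector form follows from the scalar form by summing over coordinates and using Cauchy–Schwarz. Write

$$G_{\theta_a}(z_b)=1\cdot G_{\theta_0}(z_b)+u_a^\top v_b,\qquad u_a=\Sigma_n^{1/2}(\theta_a-\theta_0),\quad v_b=\Sigma_n^{-1/2}\Phi(x,z_b).$$

Here $\|u_a\|\le s$ and $\|v_b\|\le\kappa(x)\le1$. Applying Hilbert's inequality to both terms bounds the left side of (3) by $\pi M(1+s)$. Hence $\log M\le1+\pi q(1+s)$.

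*Step 2: a partition of $\Theta$.* A finite family of closed intervals can be pierced by as many points as its largest disjoint subfamily has members, by greedily choosing the leftmost right endpoint. Fix such a piercing set for each $i$. Label each $\theta$ by a choice of piercing points $w_i\in J_{\theta,i}$, so that $w_1\le\dots\le w_{q-2}$.

If exactly $i$ of these points are at most $t$, then $i/q\le G_\theta(t)\le(i+2)/q$. So parameters with the same label form a cell of diameter at most $2/q\le\eta$. The logarithm of the number of labels is at most

$$q\big(1+\pi q(1+s)\big)\le4q^2(1+s)\le36\eta^{-2}(1+s).$$

*Step 3: shells.* Let $\theta\sim\nu$, $\rho=\mathbb E\|\theta-\theta_0\|_{\Sigma_n}$ and $S=1+\lfloor\|\theta-\theta_0\|_{\Sigma_n}\rfloor$. Comparison with the law $(2^{-s})_{s\ge1}$ shows that the entropy of $S$ is at most $\mathbb ES\le1+\rho$. Partition each shell $\{S=s\}$ as in Step 2. The total entropy is at most $1+\rho+36\eta^{-2}(2+\rho)$. ∎

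Now draw $\theta\sim\nu$ and, given $\theta$, an infinite iid sequence of observations $Z_1,Z_2,\dots$ with law $P_\theta$. Let $\nu_j$ be the posterior after $j$ observations.

**Lemma 13 (Square-root contraction).** *For $\eta\in(0,1]$ and every integer $l\ge0$,*

$$\mathbb EH_{3\eta}(\nu_l)\le73\,\eta^{-2}\left(1+\sqrt{\frac{nH_\eta(\nu)}{2(l+1)}}\right).$$

*Proof.* Let $W$ be the cell containing $\theta$ in an optimal partition for $H_\eta(\nu)$. Put

$$\bar\theta_j=\mathbb E[\theta\mid Z_{1:j}],\qquad\vartheta_j=\mathbb E[\theta\mid W,Z_{1:j}].$$

Since $P_\theta$ is linear in $\theta$, the corresponding conditional laws of $Z_{j+1}$ are $P_{\bar\theta_j}$ and $P_{\vartheta_j}$. Pinsker's inequality, applied given the context $X$, shows that

$$\mathrm{KL}(P_\theta\|P_{\theta'})\ge2\,\mathbb E_X\,\mathrm{KS}\big(F_\theta(X,\cdot),F_{\theta'}(X,\cdot)\big)^2\ge\frac2n\|\theta-\theta'\|_{\Sigma_n}^2.$$

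By the chain rule for mutual information,

$$H_\eta(\nu)\ge I(W;Z_{1:l+1})=\sum_{j=0}^l\mathbb E\,\mathrm{KL}(P_{\vartheta_j}\|P_{\bar\theta_j})\ge\frac2n\sum_{j=0}^l\mathbb E\|\vartheta_j-\bar\theta_j\|_{\Sigma_n}^2.$$

So some $j\le l$ has $\mathbb E\|\vartheta_j-\bar\theta_j\|_{\Sigma_n}\le\sqrt{nH_\eta(\nu)/(2(l+1))}$.

Condition on $Z_{1:j}$. Then $\vartheta_j$ is a function of $\theta$. It is an average over the cell of $\theta$, so $\mathrm{KS}(G_\theta,G_{\vartheta_j})\le\eta$. A partition of the values of $\vartheta_j$ with diameter $\eta$ therefore induces a partition of the values of $\theta$ with diameter $3\eta$ and the same entropy.

Apply Lemma 12 to the conditional law of $\vartheta_j$, with center $\bar\theta_j$, and take expectations. This gives the claimed bound for $\mathbb EH_{3\eta}(\nu_j)$. Finally, the posteriors form a martingale and $H_{3\eta}$ is concave, so $\mathbb EH_{3\eta}(\nu_l)\le\mathbb EH_{3\eta}(\nu_j)$. ∎

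*Proof of Theorem 5.* On a finite parameter set, the minimax risk of randomized estimators equals the largest Bayes risk. Moreover, the risk of any $[0,1]$-valued estimator is $(n+1)$-Lipschitz in $\theta$ for the $\ell^1$ norm. Passing to finite nets, it suffices to bound the Bayes risk of a prior $\nu$ with finite support $\Theta$.

*First half of the sample.* For $k\ge0$ set

$$\eta_k=3^{-k}\varepsilon,\qquad n_k=\lfloor2^{-k-1}n\rfloor,\qquad h_k=1+\mathbb EH_{\eta_k}(\nu_{n_k}).$$

Apply Lemma 13 to the prior $\nu_{n_{k+1}}$, with $\eta=\eta_{k+1}$ and $l=n_k-n_{k+1}$. We have $l+1\ge2^{-k-2}n$, even when $l=0$. Jensen's inequality then gives

$$h_k\le1+73\cdot9^{k+1}\varepsilon^{-2}\Big(1+\sqrt{2^{k+1}h_{k+1}}\Big)\le C\,13^k\varepsilon^{-2}\sqrt{h_{k+1}}.$$

Since $1\le h_k\le1+\log|\Theta|$ for all $k$, iteration yields

$$\log h_0\le\sum_{k\ge0}2^{-k}\log\big(C\,13^k\varepsilon^{-2}\big).$$

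Thus $h_0\le C_1\varepsilon^{-4}$ for an absolute constant $C_1$.

Having seen $n_0=\lfloor n/2\rfloor$ observations, take an optimal partition for $H_\varepsilon(\nu_{n_0})$. Let $w$ be the posterior mass of the cell containing $\theta$, so that $\mathbb E\log(1/w)\le C_1\varepsilon^{-4}$. Put $D=\exp(C_1\varepsilon^{-5})$. By Markov's inequality, $w\ge1/D$ with probability at least $1-\varepsilon$.

List one CDF from each cell of posterior mass at least $1/D$. The list has at most $D$ members. With probability at least $1-\varepsilon$ it contains a CDF $G'$ with $\mathrm{KS}(G',G_\theta)\le\varepsilon$. Only finitely many lists can occur, so all choices can be made measurably.

*Second half of the sample.* The remaining observations form a model with leverage at most $\sqrt2\,\varepsilon$. By (1), Lemma 11 applies to it with $\delta=\sqrt2\,\varepsilon$ and $K=\varepsilon^{-1}\log_2(8D)\le C\varepsilon^{-6}$. Run the construction of Section 3.1 on the list, with $\eta=\varepsilon$ and $g_k=\hat f_{t_k}$. If the list is empty, output zero.

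When $G'$ exists, Lemma 1 gives

$$\mathrm{KS}(\mathrm{Clip}(g),G_\theta)\le3\varepsilon+\max_{k\in T_{G'}}|\hat f_{t_k}-G_\theta(t_k)|.$$

The thresholds in this maximum depend only on $\theta$ and the first half of the sample, so Lemma 11 applies conditionally on these. When $G'$ does not exist, the loss is at most one. The Bayes risk is therefore at most

$$4\varepsilon+14\sqrt2\,\varepsilon\sqrt{\log(2K)}\le C\varepsilon\sqrt{\log(1/\varepsilon)}.\qquad∎$$

## B Proofs of lower bounds

### B.1 Proof of Theorem 6

Put $n=\lceil11/\varepsilon^2\rceil$, $k=\min\{d-1,\lfloor\log_8n\rfloor\}\ge1$, $N=2^k$ and $w=k/N^2$. Then $kw\le1/4$.

Index the basis by $0,\dots,k$. Each training context $i\in[k]$ has probability $w$, and context $0$ has probability $1-kw$. At these contexts the responses lie in $\{0,1\}$, with $\Phi(0,0)=\mathbf 1$ and $\Phi(i,0)=(\mathbf 1+e_i)/3$. Let $\mathfrak m$ be the point mass at zero.

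Enumerate the subsets of $[k]$ as $S_0,\dots,S_{N-1}$. At a further context $x_*$, let $\phi_i(x_*,\cdot)$ be the CDF of $2B+1\{i\notin S_B\}$, where $B$ is uniform on $\{0,\dots,N-1\}$.

*Leverage.* Every vector $\Phi(x_*,t)$ has the form

$$\frac{b\mathbf 1+\mathbf 1_S}N=c_0\mathbf 1+\sum_{i=1}^kc_i(\mathbf 1+e_i),\qquad0\le b\le N,\quad S\subseteq[k],$$

with $|c_0|\le1$ and $c_i\in\{0,1/N\}$. The $k+1$ training vectors are linearly independent, so

$$n\|\Phi(x_*,t)\|_{\Sigma_n^{-1}}^2=\frac{c_0^2}{1-kw}+\frac9w\sum_{i=1}^kc_i^2\le11.$$

Hence $\kappa(x_*)\le\varepsilon$.

*KS risk.* Let $h=(nw)^{-1/2}$. Since $k4^k\le8^k\le n$, we have $kh\le1$. Consider the cube $\theta_1,\dots,\theta_k\in\{0,h\}$, with the remaining mass on index $0$.

The data laws at adjacent vertices have KL divergence at most $nw(h/3)^2/(2/9)=1/2$, and so total variation at most $1/2$. By Assouad's lemma, any estimate of a uniformly random vertex has expected Hamming error at least $k/4$.

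Two vertices at Hamming distance $\rho$ have KS distance

$$\frac1N\max_{S\subseteq[k]}\Big|\sum_{i\in S}(\theta_i-\theta'_i)\Big|\ge\frac{h\rho}{2N}$$

at $x_*$. Rounding an estimated CDF to the nearest vertex at most doubles its error. Hence $R(x_*)\ge hk/(16N)=\sqrt{k/n}/16$. ∎

### B.2 Proof of Theorem 7

Let $L=\lfloor\log_2d\rfloor\ge3$, and let $s\in(0,1]$ be chosen below. Basis indices $\omega$ and contexts $x$ both range over $\{0,1\}^L$. Under $P_X$ the bits are independent and equal to one with probability $2/3$. The distribution $\phi_\omega(x,\cdot)$ puts mass $s$ at $\langle\omega\wedge x\rangle$ and mass $1-s$ at $-1$. We view each response as generated from a latent index $\omega\sim\theta$, and call it *informative* if it is not $-1$.

*Pointwise risk.* Fix a context $x'$ and a threshold $t\ge0$; for $t<0$ the CDF is known. Let $\tau$ be the largest string with $\langle\tau\rangle\le t$. Then

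$$1-F_\theta(x',t)=s\,\mathbb P_{\omega\sim\theta}(\omega\wedge x'>\tau).$$

Write $a=\omega\wedge x'$. An informative observation with context $x$ reveals $a_\ell$ wherever $x_\ell=1$. Let $\ell_1<\ell_2<\cdots$ be the positions with $x_\ell=1$ and $a_\ell\ne\tau_\ell$, and define

$$g=\frac32\sum_{i\ge1}\Big(-\frac12\Big)^{i-1}a_{\ell_i}.\tag{4}$$

Set $g=0$ for the other observations. Then $|g|\le2$.

Condition on $\omega$ and on the observation being informative. Consider a position $\ell$ where $a$ and $\tau$ differ, preceded by $h$ other such positions. The coefficient of $a_\ell$ in (4) has mean

$$\frac32\cdot\frac23\cdot\Big(\frac13-\frac23\cdot\frac12\Big)^h=1\{h=0\}.$$

So the conditional mean of $g$ is the bit of $a$ at its first difference from $\tau$, or zero if $a=\tau$. This equals $1\{a>\tau\}$. Thus $\mathbb Eg=1-F_\theta(x',t)$ and $\mathbb Eg^2\le4s$. Averaging over the sample gives

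$$r(x')\le2\sqrt{s/n}\quad\text{for all }x'.\tag{5}$$

*KS risk.* Let $\theta$ be the point mass at a uniformly random $\omega$, and draw an independent test context $x'\sim P_X$. Call a position $\ell$ *missed* if $x'_\ell=1$ and $x^{(j)}_\ell=0$ in every informative round $j$.

Condition on all contexts and on which rounds are informative. If a position is missed, flipping that bit of $\omega$ preserves both the prior and the data. It also moves an atom of mass $s$ of $F_\theta(x',\cdot)$, which changes this CDF by $s$ in KS distance. By the triangle inequality, every estimator then has conditional expected error at least $s/2$.

Given $M$ informative rounds, some position is missed with probability $1-(1-\frac23\,3^{-M})^L$. Put

$$k=\log_3L\ge1,\qquad n=\Big\lceil\max\big\{k/2,\ \sqrt{2k}/\varepsilon\big\}\Big\rceil,\qquad s=\frac k{2n}.$$

Then (5) is at most $\varepsilon$. Since $\mathbb EM=k/2$, we have $M\le k$ with probability at least $1/2$. Therefore

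$$\mathbb E_{x'}R(x')\ge\frac s4\big(1-e^{-2/3}\big)\ge\frac19\min\Big\{\frac12,\ \varepsilon\sqrt{k/32}\Big\}.$$

As $k\ge c\log\log d$, the first assertion follows. The second follows from Theorem 6, the inequality $\Gamma_{\rm II}\ge\Gamma_{\rm lev}$, and $\min\{d,u+v\}\le\min\{d,u\}+v$ for $u,v\ge0$. ∎

### B.3 Proof of Theorem 8

Take positive integers $B,L$ with $B2^L<d$. Put $\eta=\min\{1/B,\varepsilon BL/4\}$, and take an even $n\ge8/\varepsilon^2$.

The basis indices are $0$ and the pairs $(b,\omega)\in[B]\times\{0,1\}^L$. A context is a list of masks $x=(x_b)_{b\in[B]}$. Index $0$ gives the response $0$. Index $(b,\omega)$ gives the response $2b+\langle\omega\wedge x_b\rangle$, which always reveals the *block* $b$. The target context $x_*$ has all bits equal to one.

The adversary draws $(b_0,\ell_0)$ uniformly from $[B]\times[L]$. For the first $n/2$ rounds it plays the context whose only zero is at $(b_0,\ell_0)$. Let $\hat p_b$ be the fraction of these responses in block $b$. If $\hat p_{b_0}\le2\eta$, it keeps this context for the remaining rounds. Otherwise it switches to $x_*$. The latent indices are iid from $\theta$ and independent of $(b_0,\ell_0)$.

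*Pointwise risk.* An empirical frequency based on $n/2$ draws has mean absolute error at most $(2n)^{-1/2}$. This handles thresholds outside $[2,2B+2)$.

For $t\in[2b,2b+2)$, let $\tau$ be the largest string with $2b+\langle\tau\rangle\le t$. Then $1-F_\theta(x_*,t)$ is the mass of

$$A=\{(b',\omega):b'>b\}\cup\{(b,\omega):\omega>\tau\}.$$

In each of the last $n/2$ rounds, guess whether the latent index lies in $A$, comparing $\omega$ with $\tau$ on the unmasked positions only. Estimate the mass of $A$ by the fraction of positive guesses.

A guess can be wrong only if $b_0=b$, $\hat p_b\le2\eta$, and the index is some $(b,\omega)$ whose first difference from $\tau$ is at $\ell_0$. Let $p_b$ be the mass of block $b$. Averaging over $(b_0,\ell_0)$, a guess is wrong with probability at most

$$\frac{p_b\,\mathbb P(\hat p_b\le2\eta)}{BL}\le\frac{2\eta+\mathbb E|\hat p_b-p_b|}{BL}.$$

Hence $r(x_*)\le2\eta/(BL)+\sqrt{2/n}\le\varepsilon$.

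*KS risk.* Draw independent uniform strings $\omega_1,\dots,\omega_B$. Let $\theta$ put mass $\eta$ on each $(b,\omega_b)$ and the rest on index $0$. By Markov's inequality, the adversary keeps its context with probability at least $1/2$.

This event depends only on $(b_0,\ell_0)$ and the block labels, which are independent of the strings. On it, flipping bit $\ell_0$ of $\omega_{b_0}$ leaves the data unchanged and moves an atom of mass $\eta$ at $x_*$. As in Appendix B.2, it follows that $R(x_*)\ge\eta/4$.

*Choice of parameters.* Let $u=d\sqrt\varepsilon$.

If $u\le16$, take $L=1$ and $B=\lfloor(d-1)/2\rfloor\in[d/4,d/2]$. Then

$$\eta\ge\frac{d\varepsilon}{128}\ge\frac{\sqrt{\varepsilon\log(1+u^2)}}{128}.$$

If $u>16$, take $L=\lfloor\log_2(u/4)\rfloor$ and $B=\lceil(\varepsilon L)^{-1/2}\rceil\le2/\sqrt\varepsilon$. Then $B2^L\le d/2$ and $\eta\ge\frac14\min\{1,\sqrt{\varepsilon L}\}$. Since $L\ge c\log(1+u^2)$, the theorem follows. ∎

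### B.4 Proof of Proposition 9

Use each context $i\in[d]$ exactly $d^3$ times. The responses lie in $\{0,1\}$, with $\Phi(i,0)=(\mathbf 1+e_i)/3$, and $\mathfrak m$ is the point mass at zero. Then

$$U_n=\frac{d^3}9\big(I+(d+2)\mathbf 1\mathbf 1^\top\big).$$

Fix $S\subset[d]$ of size $d/2$. At $x_*$, let $\phi_i$ be the point mass at $0$ for $i\in S$ and at $1$ otherwise. Then $\kappa(x_*)^2\le9d/d^3$, so $\kappa(x_*)\le3/d$. Let $\theta_i=0$ on $S$ and $\theta_i=2/d$ elsewhere. Since $F_\theta(x_*,0)=0$, the KS error is at least $T=\sum_{i\in S}\tilde\theta_{\lambda,i}$.

Let $\hat p_i$ be the frequency of the response $0$ at context $i$, and write $3\hat p_i-1=\theta_i+\xi_i$. The variables $\xi_i$ are independent and centered, with variance at most $9/(4d^3)$. Up to an additive multiple of $\mathbf 1$,

$$\hat\theta_\lambda=\gamma(\theta+\xi),\qquad\gamma=\frac{d^3}{d^3+9\lambda}\in(0,1].$$

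The sum of coordinates is constant on the simplex. So both projections in the statement equal the Euclidean projection of $\gamma(\theta+\xi)$. It has the form $\tilde\theta_{\lambda,i}=(\gamma\theta_i+\gamma\xi_i-\tau)_+$ for some real $\tau$. These coordinates sum to one, which forces $\tau\le\gamma\|\xi\|_\infty$.

By Hoeffding's inequality, $\|\xi\|_\infty<1/d$ except with probability at most $2de^{-2d/9}$. On this event no coordinate outside $S$ is truncated, so

$$T=1-\gamma+\frac{\tau d}2-\gamma\sum_{i\notin S}\xi_i.\tag{6}$$

We also have $T=\sum_{i\in S}(\gamma\xi_i-\tau)_+$. This gives the following bounds.

- If $\tau\ge0$, then $T\ge\gamma\sum_{i\in S}(\xi_i)_+-\tau d/2$ and $T\ge0$.
- If $\tau<0$, then $T\ge\gamma\sum_{i\in S}(\xi_i)_+$ and $T\ge\gamma\sum_{i\in S}\xi_i-\tau d/2$.

In either case, adding the two bounds to (6) yields

$$3T\ge1-\gamma+\gamma\Big(\sum_{i\in S}(\xi_i)_+-\Big|\sum_{i\in S}\xi_i\Big|-\Big|\sum_{i\notin S}\xi_i\Big|\Big).$$

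For $i\in S$, the variable $d^3\hat p_i$ is binomial with success probability $1/3$. The central limit theorem gives $\mathbb E(\xi_i)_+\ge cd^{-3/2}$ for large $d$. The two absolute values have expectation $O(1/d)$, and the exceptional event contributes $O(d^2e^{-2d/9})$. Hence $\mathbb ET\ge c/\sqrt d$ for large $d$, uniformly in $\gamma$. ∎

## C Proof for the infinite dimensional model

*Proof of Theorem 10.* The map $a\mapsto\langle a\rangle$ is continuous on the compact set $\{0,1\}^{\mathbb N}$. So for every $t\ge0$ there is a largest string $\tau$ with $\langle\tau\rangle\le t$. The series (4) converges absolutely, with absolute sum at most $3$. The derivation of (5) therefore applies with $L=\infty$ and $s=1$, and gives $r(x')\le2/\sqrt n$ for all $x'$.

Now let $x'$ have infinitely many ones, as almost every context does. Fix $L$, draw a uniform prefix in $\{0,1\}^L$, and let $\theta$ be the uniform density on the strings with this prefix.

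Condition on the training contexts. Suppose that some $\ell\le L$ has $x'_\ell=1$ and $x^{(j)}_\ell=0$ for all $j$. Flipping bit $\ell$ of the prefix leaves the law of the responses unchanged. The two corresponding distributions at $x'$ are supported on disjoint intervals, because their masked prefixes differ. Their KS distance is therefore one. Consequently

$$R(x')\ge\frac12\Big(1-(1-3^{-n})^{\#\{\ell\le L:\,x'_\ell=1\}}\Big).$$

Letting $L\to\infty$ gives $R(x')\ge1/2$. The constant estimator $1/2$ gives the reverse inequality. ∎
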